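# Small gradients in stochastic convex optimization: the sample size must grow with the smoothness or the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent convex Lipschitz losses on $\mathbb R^d$ are needed to find a point where the expected loss has a gradient of norm at most $\varepsilon$. For an excess risk of $\varepsilon$, a sample of order $\varepsilon^{-2}$ suffices, whatever the dimension and the smoothness constant $H$. For the gradient, the known dimension-free bound carries an extra factor $\log^3(H/\varepsilon)$. The dependence on $H$ can be removed in dimension one, and the known lower bound involves neither $H$ nor $d$.

We prove that this dependence cannot be removed in general. In high dimension and for large $H$, every estimator needs a sample of order $\varepsilon^{-2}\log H/\log(\varepsilon^{-1}\log H)$. Without a bound on the smoothness, it needs a sample of order $(d/\log d)^{1/4}/\varepsilon$. Both statements allow the estimator to see each sampled loss in full and to use unlimited computation. Conversely, a sample of order $d/\varepsilon+\sqrt d/\varepsilon^2$ always suffices, so the nonsmooth sample complexity is polynomial in the dimension.

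**Mathematics Subject Classification:** 62C20, 68Q32, 90C15.

**Keywords:** Stochastic convex optimization, Stationary points, Minimax lower bounds, Fingerprinting, Adaptive data analysis, Randomized estimators.

## Introduction

### The statistical task

We observe $n$ functions $f_1,\dots,f_n$, drawn independently from an unknown distribution $P$ on convex $1$-Lipschitz functions on $\mathbb R^d$. The risk is
$$F(x)=\mathbb E_{f\sim P}[f(x)-f(0)].$$
Let $\mathcal X$ be a closed convex set, with normal cone $N_{\mathcal X}(x)$ at $x$. A point $x\in\mathcal X$ is judged by the slope of the risk,
$$|\partial F|(x)=\operatorname{dist}\big(0,\ \partial F(x)+N_{\mathcal X}(x)\big).$$
At an interior point of differentiability, this is $|\nabla F(x)|$. An estimator $\hat x$ is any measurable, possibly randomized, function of $f_1,\dots,f_n$.

A function is $H$-smooth if its gradient is $H$-Lipschitz. Take for $\mathcal X$ the Euclidean unit ball. We denote by $n(\varepsilon,d,H)$ the smallest $n$ for which some estimator satisfies
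$$\mathbb E\,|\partial F|(\hat x)\le\varepsilon$$
for every $P$ supported on $H$-smooth losses. The value $H=\infty$ means that no smoothness is assumed. Our question is whether, for fixed $\varepsilon$, the number $n(\varepsilon,d,H)$ stays bounded as $d$ and $H$ grow.

We also consider the *unconstrained formulation*, in which $\mathcal X=\mathbb R^d$ and $F$ is known to have a minimizer in the unit ball.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $[N]=\{1,\dots,N\}$. For a set $J$ of coordinates, $I_J$ is the orthogonal projection on these coordinates. The letters $c,C,K$ denote positive numerical constants, and $K$ may change from line to line.

### Why the task is of interest

The gradient is often the quantity that matters. In quantile regression it measures the error in coverage. When $F$ is a Lagrangian dual, it measures the violation of the primal constraints. For nonsmooth risks, a small excess risk gives no control of these errors.

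The task also tests how far data can be reused. The known dimension-free method works through about $\log H$ length scales and draws new observations at each scale. One may suspect that this splitting is only a convenience of the analysis. We show that a cost of this kind is unavoidable.

### Plan and contributions

Section 1 reviews earlier work. Section 2 contains the main result, Theorem 2.1, which answers the question negatively. Section 3 gives a polynomial upper bound that requires no smoothness. The proofs are in Section 4.

## 1. Known results

### 1.1. Smooth losses

Building on the recursive regularization of Allen-Zhu [1], Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth [9] proved the following.

**Theorem 1.1** ([9]). *Assume that the losses are convex, that their gradients have variance at most $\sigma^2$, and that $F$ is $H$-smooth with a minimizer of norm at most $R$. Then an estimator achieves $\mathbb E|\nabla F(\hat x)|\le\varepsilon$ from*
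$$O\Big(\frac{\sigma^2}{\varepsilon^2}\log^3\frac{HR}{\varepsilon}\Big)$$
*observations.*

Their lower bound in this model is of order $\sigma^2/\varepsilon^2$, and they remove the dependence on $H$ when $d=1$. They also prove a lower bound with a factor $\log(HR/\varepsilon)$ for methods that see each loss only through its value and gradient at one point. That bound comes from noisy binary search and does not apply when the losses are observed in full.

Davis and Drusvyatskiy [7] adapted recursive regularization to nonsmooth losses. They obtain a point that is close to a point of small slope.

### 1.2. Nonsmooth losses

To control the slope at the output itself, one may try to prove uniform convergence of the empirical subdifferentials. This works under structural assumptions, such as a finite VC dimension [15, 19]. Tian and Royset [18] showed that it fails for general convex Lipschitz losses.

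Areces and Duchi [2] raised the problem of finding stationary points without assumptions on the distribution. Areces, Duchi and Sommers [3, Question 2] ask whether any rate of convergence is possible for Lipschitz convex losses on a compact convex set.

### 1.3. Adaptive data analysis

Hardt and Ullman [10] and Steinke and Ullman [16] showed that a sample cannot answer too many adaptively chosen queries. Their adversary uses fingerprinting codes [17] to identify sample points, and then excludes these points from later queries. Related arguments appear in convex optimization, for estimating gradients along a trajectory [12] and for proving that accurate learners memorize their data [4].

In [10, 16], the adversary knows the population and reveals one query at a time. Nissim, Stemmer and Tsfadia [13] showed that this advantage matters, and used public-key cryptography to obtain lower bounds without it.

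### 1.4. What the survey leaves open

These results are all compatible with a bound $n(\varepsilon,d,H)\le C\varepsilon^{-2}$. The failure of uniform convergence rules out a method of proof, but not an estimator. The interactive lower bounds do not transfer directly, because our estimator receives its losses once, in full, and returns one point. To our knowledge, no lower bound growing with $H$ or $d$ was known for this task.

## 2. A lower bound for all estimators

**Theorem 2.1.** *There are numerical constants $c,C>0$ with the following property. Let*
$$n\ge C,\qquad d\ge Cn^4\log n,\qquad H\ge n^C.$$
*For every estimator $\hat x$ with values in $\mathbb R^d$, there is a distribution $P$, uniform on a list of $100n$ convex, $1$-Lipschitz and $H$-smooth functions, such that with probability at least $9/10$,*
$$|\nabla F(\hat x)|\ \ge\ c\,\min\Bigg\{1,\ \sqrt{\frac{\log H}{n\log n}}\Bigg\}.$$
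*Moreover, $F(x)\ge F(0)$ whenever $|x|\ge1$.*

*Proof.* See Section 4.4. ∎

The last assertion makes the theorem valid in both formulations. It implies that $F$ has a minimizer in the unit ball. By convexity, it also gives $\langle\nabla F(x),x\rangle\ge0$ on the unit sphere. Hence the slope relative to the unit ball equals $|\nabla F(x)|$ at every point of that ball.

In particular, the hard distributions satisfy the assumptions of Theorem 1.1 with $\sigma=R=1$.

**Corollary 2.2.** *There are numerical constants $c,C>0$ such that, for $0<\varepsilon\le c$, the following bounds hold. They also hold in the unconstrained formulation.*

*(i) If $H\ge\varepsilon^{-C}$ is finite, then*
$$\sup_d\ n(\varepsilon,d,H)\ \ge\ \frac{c}{\varepsilon^2}\cdot\frac{\log H}{\log(\varepsilon^{-1}\log H)}.$$

*(ii) If $d\ge C$, then*
$$n(\varepsilon,d,\infty)\ \ge\ \frac c\varepsilon\Big(\frac d{\log d}\Big)^{1/4}.$$

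*Proof.* See Section 4.4. ∎

The first bound shows that a nearly logarithmic factor in $H$ must multiply the statistical term $\varepsilon^{-2}$. The second separates two notions of learning on the same class of problems. The stochastic subgradient method reaches an excess risk of order $n^{-1/2}$ in every dimension. Yet when $d\ge Cn^4\log n$, no estimator can guarantee a slope below a fixed positive constant.

**Remark 2.1.** Suppose that we only ask for a point within distance $\delta$ of a point of slope at most $\varepsilon$, as in [7]. For $H=\varepsilon/\delta$, such a point has a gradient of norm at most $2\varepsilon$. So for small fixed $\varepsilon$, any dimension-free guarantee of this weaker type needs at least of order $\log(1/\delta)/\log\log(1/\delta)$ observations as $\delta\to0$.

## 3. An upper bound without smoothness

We now show that the dependence on $d$ is at most polynomial. Let $b$ be a centered Gaussian vector with covariance $s^2I$, independent of the sample, and let
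$$\hat x\in\operatorname*{argmin}_{x\in\mathcal X}\Big\{\sum_{i=1}^nf_i(x)-\langle b,x\rangle\Big\}.\tag{3.1}$$
This is the objective perturbation method of differential privacy [6, 11].

**Theorem 3.1.** *Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $s=2d^{-1/4}\sqrt{n+1}$. For every distribution on convex $1$-Lipschitz functions, the estimator (3.1) satisfies*
$$\mathbb E\,|\partial F|(\hat x)\le\frac{4d^{1/4}}{\sqrt{n+1}}+\frac{2d}{n+1}.$$

*Proof.* See Section 4.5. ∎

This is a rate of the kind asked for in [3]. Together with Corollary 2.2, it gives, for small $\varepsilon$ and large $d$,
$$\frac c\varepsilon\Big(\frac d{\log d}\Big)^{1/4}\ \le\ n(\varepsilon,d,\infty)\ \le\ \frac{4d}\varepsilon+\frac{64\sqrt d}{\varepsilon^2}.$$

**Remark 3.1.** At fixed small accuracy, the growth is therefore polynomial in $d$ for nonsmooth losses, and polynomial in $\log H$ in the dimension-free setting of Theorem 1.1. We do not determine the exponents. The first lies between $1/4$ and $1$, and the second between $1$ and $3$.

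## 4. Proofs

### 4.1. Guiding ideas

*Convex losses can encode a sequence of estimation problems.* Split the variable into blocks, and let each block estimate a location that depends smoothly on the earlier blocks. If successive blocks live on much smaller length scales, the resulting loss is convex, while all blocks contribute equally to its gradient. Each block multiplies the smoothness constant by a power of $n$. So there is room for $T\approx\log H/\log n$ rounds.

*Each round uses up observations.* In every round, the estimator must estimate a high-dimensional Gaussian mean. An answer of accuracy $\varepsilon$ is correlated with the noise of about $\varepsilon^{-2}$ observations or more. As in [10, 16], we exclude from later rounds the observations whose accumulated correlation is large. This leads to $n\gtrsim T/\varepsilon^2$.

*The population does the tracing.* No single loss may contain all the noise vectors, since the estimator would read them. We give each member of the population a secret random set of coordinates on which it can measure the correlations. Private checks of this kind are in the spirit of the information checking of Rabin and Ben-Or [14]. The unobserved members obtain nearly the same tallies, and an additional block forces the estimator to announce these tallies.

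*Exclusion is built in from the start.* There is an independent mean for every subset of the population, and only the members of that subset observe it. The announcement selects the mean to be estimated. An excluded member thus has no information on that mean outside its own secret coordinates, even though its whole loss is visible. The tallies are announced afresh in each round, so a false announcement does not corrupt later ones.

### 4.2. From triangular systems to convex losses

Write $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_l\in\mathbb R^{d_l}$ and $\sum_ld_l=d$. A *chain* is a family $V=(V_1,\dots,V_m)$ of $C^2$ maps, where $V_l$ takes values in $\mathbb R^{d_l}$ and depends only on $\theta_1,\dots,\theta_{l-1}$. We call $V_l$ the *target* of block $l$. The chain is *$M$-regular* if $|V_l|$, $\|DV_l\|$ and $\|D^2V_l\|$ are bounded by $M$ everywhere, for all $l$.

Let $\psi(y)=y/\max(1,|y|)$. Given chains $V^1,\dots,V^N$, define the *residuals*
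$$r_l(\theta)=\Big|\frac1N\sum_{j=1}^N\psi\big(\theta_l-V^j_l(\theta)\big)\Big|.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$, and put $\Pi(y)=\chi(|y|^2)\,y$. The map $\Pi$ is the identity on the unit ball and vanishes outside the ball of radius $2$. It is bounded by $2$, and its first two derivatives are bounded by a constant that does not depend on the dimension.

**Lemma 4.1.** *Let $M\ge1$, $0<\eta\le1$ and $\rho=\eta/(K_1M^4)$, where $K_1$ is a large enough numerical constant. There are maps $V\mapsto f_V$ and $\vartheta:\mathbb R^d\to\mathbb R^d$, the second independent of the chains, with the following properties.*

*(i) If $V$ is $M$-regular, then $f_V$ is convex, $1$-Lipschitz and $KM^2\rho^{-2m}$-smooth, and $f_V(x)\ge f_V(0)$ for $|x|\ge1$.*

*(ii) If $V^1,\dots,V^N$ are $M$-regular and $F=\frac1N\sum_jf_{V^j}$, then for all $x$,*
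$$\Big(\frac1m\sum_{l=1}^mr_l(\vartheta(x))^2\Big)^{1/2}\le6|\nabla F(x)|+4\eta.$$

*Proof.* For $x=(x_1,\dots,x_m)$, set
$$\theta_l=\rho^{-l}x_l,\qquad\bar\theta_l=3M\,\Pi\Big(\frac{\theta_l}{3M}\Big),\qquad\vartheta(x)=\bar\theta,\qquad W_l(\theta)=V_l(\bar\theta).$$
Let $\iota_l$ be the indicator of $|\theta_l|\le6M$. By the chain rule, for every direction $e$,
$$\|DW_l\|\le KM,\qquad\big|D^2W_l(\theta)[e,e]\big|\le KM\sum_{i<l}\iota_i|e_i|^2.\tag{4.1}$$
Let $h(y)=\max_{|z|\le1}\{\langle z,y\rangle-|z|^2/2\}$ be the Huber function, whose gradient is $\psi$. Let $g(y)=\sqrt{1+|y|^2}-1$. We define
$$f_V(x)=\frac{\Phi(\theta)}{3\sqrt m},\qquad\Phi(\theta)=\sum_{l=1}^m\rho^l\Big[h\big(\theta_l-W_l(\theta)\big)+\eta\,g(\theta_l)\Big].$$

*Convexity.* The function $\Phi$ is the maximum, over $|z_1|,\dots,|z_m|\le1$, of the functions
$$\Phi_z(\theta)=\sum_l\rho^l\Big[\langle z_l,\theta_l-W_l(\theta)\rangle-|z_l|^2/2+\eta\,g(\theta_l)\Big].$$
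We have $\nabla^2g(y)\succeq(1+|y|^2)^{-3/2}I$. With (4.1) and $\rho\le1/2$, this gives
$$D^2\Phi_z(\theta)[e,e]\ge\sum_i\rho^i\Big(\frac\eta{(7M)^3}-2KM\rho\Big)\iota_i|e_i|^2.$$
The right side is nonnegative when $K_1$ is large. Each $\Phi_z$ is then convex, and so is $f_V$.

*Gradient.* We have
$$3\sqrt m\,\nabla_{x_i}f_V=\psi(\theta_i-W_i)+\eta\nabla g(\theta_i)-\sum_{l>i}\rho^{l-i}(D_{\theta_i}W_l)^\top\psi(\theta_l-W_l).$$
The last sum has norm at most $2KM\rho\le\eta$. Therefore
$$\big|3\sqrt m\,\nabla_{x_i}f_V-\psi(\theta_i-W_i)\big|\le2\eta,\tag{4.2}$$
and $|\nabla f_V|\le(1+2\eta)/3\le1$.

Since $\psi$ is bounded by $1$ and is $1$-Lipschitz, (4.1) shows that $\nabla\Phi$ is $KM^2$-Lipschitz. The linear map $x\mapsto\theta$ has norm at most $\rho^{-m}$, which gives the smoothness bound.

*Growth.* Use $h\ge0$, $g(y)\ge|y|-1$ and $\Phi(0)\le2\rho M$. They give
$$3\sqrt m\,[f_V(x)-f_V(0)]\ge\eta|x|-2\rho(M+1),$$
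which is nonnegative for $|x|\ge1$. This proves (i).

*Residuals.* Put $R_l=\big|\frac1N\sum_j\psi(\theta_l-V^j_l(\bar\theta))\big|$. By (4.2),
$$\Big(\frac1m\sum_lR_l^2\Big)^{1/2}\le3|\nabla F(x)|+2\eta.$$
If $|\theta_l|\le3M$, then $\bar\theta_l=\theta_l$ and $r_l(\bar\theta)=R_l$. Otherwise, every term of the average defining $R_l$ has a component at least $(|\theta_l|-M)/(|\theta_l|+M)\ge1/2$ in the direction of $\theta_l$. In that case $r_l(\bar\theta)\le1\le2R_l$. This proves (ii). ∎

The next lemma shows that a small residual locates a block near any large cluster of targets.

**Lemma 4.2.** *Assume that at least $9/10$ of the points $v_1,\dots,v_N$ lie within distance $1/4$ of a point $v$. If $\big|\frac1N\sum_j\psi(y-v_j)\big|<1/8$, then $|y-v|<1/2$.*

*Proof.* Suppose that $D=|y-v|\ge1/2$, and let $e=(y-v)/D$. If $|v_j-v|\le1/4$, then
$$\langle e,\psi(y-v_j)\rangle\ge\frac{D-1/4}{\max(1,D+1/4)}\ge\frac14.$$
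For the other points this inner product is at least $-1$. Its average is thus at least $9/40-1/10=1/8$. ∎

### 4.3. A hard triangular system

Let $N=100n$, and let $T$ be an integer with $10^6\le T\le N$. With $K_0\ge1$ the constant of Lemma A.1, set
$$\gamma=10^{-3}\sqrt{T/N},\qquad k=\Big\lceil\frac{10^{12}K_0N^4\log N}T\Big\rceil.$$
We assume throughout that $N$ exceeds a large numerical constant. Then
$$N^{-1/2}\le\gamma\le10^{-3},\qquad10^{12}N^3\le k\le N^5.$$

#### 4.3.1. The random population

For each round $t\in[T]$, draw the following objects, all independently:

- for each $A\subset[N]$, a vector $p_{t,A}\sim\mathcal N(0,I/k)$ in $\mathbb R^k$;
- for each $A\subset[N]$ and $i\in A$, a vector $\xi_{t,A,i}\sim\mathcal N(0,I/k)$ in $\mathbb R^k$;
- for each coordinate $\nu\in[k]$, an *owner*, uniform in $[N]$.

Let $O_{t,j}$ be the set of coordinates owned by $j$ in round $t$. The *record* of member $j$ contains, for every $t$:

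- the vectors $p_{t,A}+\xi_{t,A,j}$, for the sets $A$ that contain $j$;
- the set $O_{t,j}$, and the coordinates in $O_{t,j}$ of all the vectors $\xi_{t,A,i}$.

We next interpolate between subsets. For $q=(q_1,\dots,q_N)\in(\mathbb R^2)^N$, let
$$w_A(q)=\prod_{i\in A}q_{i,1}\prod_{i\notin A}q_{i,2}.$$
We call $q$ *normalized* if every $q_i$ is a unit vector. In that case $\sum_Aw_A(q)^2=1$. Define
$$p_t(q)=\sum_Aw_A(q)\,p_{t,A},\qquad p_{t,j}(q)=\sum_{A\ni j}w_A(q)\,p_{t,A},\qquad\xi_{t,j}(q)=\sum_{A\ni j}w_A(q)\,\xi_{t,A,j}.$$
Let $\Xi_t(q)$ be the $k\times N$ matrix with columns $\xi_{t,j}(q)$. All these maps are multilinear in $q_1,\dots,q_N$, and
$$q_j=(1,0)\ \Rightarrow\ p_{t,j}(q)=p_t(q),\qquad\quad q_j=(0,1)\ \Rightarrow\ \xi_{t,j}(q)=0.\tag{4.3}$$
Fix a smooth map $\omega$ from $\mathbb R$ to the unit circle, equal to $(1,0)$ on $(-\infty,2]$ and to $(0,1)$ on $[3,\infty)$. For $a\in\mathbb R^N$, put $q(a)=(\omega(a_1),\dots,\omega(a_N))$.

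#### 4.3.2. The chains

There are $2T$ blocks, in the order $\theta=(a_1,y_1,\dots,a_T,y_T)$. We call $a_t\in\mathbb R^N$ the *announcement* and $y_t\in\mathbb R^k$ the *answer* of round $t$. Put $u_t=8\,\Pi(y_t)$, so that $|u_t|\le16$.

Member $j$ measures the correlations of round $t$ by the vector
$$\hat s^{\,j}_t=N\,\Xi_t(q(a_t))^\top I_{O_{t,j}}u_t\in\mathbb R^N.$$
Let $\phi(s)=\sqrt{s^2+N^{-4}}$, applied to vectors coordinate by coordinate. In the chain $V^j$, the targets of $a_t$ and $y_t$ are respectively
$$B^j_t=\frac NT\sum_{l<t}\phi(\hat s^{\,j}_l),\qquad Y^j_t=\frac18\big[p_{t,j}(q(a_t))+\xi_{t,j}(q(a_t))\big].$$
We call $B^j_t$ the *tally* of member $j$, and define $B^j_{T+1}$ by the same formula. Each target depends only on earlier blocks. The whole chain $V^j$ is determined by the record of $j$.

**Proposition 4.3.** *Let $S\subset[N]$ have $n$ elements. Let $\theta$ be a measurable function of the records of the members of $S$ and of an independent random seed. With probability at least $9/10$, all the chains $V^j$ are $N^7$-regular and*
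$$\sum_{l=1}^{2T}r_l(\theta)^2>2T\gamma^2.$$

The proof occupies the rest of this subsection. Let $J_t$ be the set of coordinates whose owner in round $t$ is not in $S$.

#### 4.3.3. Bounds that hold for all announcements

Let $\Gamma_{t,j}(q)$ be the $k\times(N+1)$ matrix $[\,p_{t,j}(q),\ \Xi_t(q)\,]$. Its rows are independent and identically distributed processes. For normalized $q$, each row has covariance $\Delta_j(q)/k$, where
$$\Delta_j(q)=\operatorname{diag}\big(q_{j,1}^2,\ q_{1,1}^2,\dots,q_{N,1}^2\big)\preceq I.$$
Fix $J\subset[k]$. Apply Lemma A.1 to the processes $(q,z)\mapsto\sqrt k\,(\Gamma_{t,j}(q)z)_\nu$, for $\nu\in J$. With probability at least $1-N^{-N}$, every normalized $q$ satisfies
$$\Big\|\Gamma_{t,j}(q)^\top I_J\Gamma_{t,j}(q)-\frac{|J|}k\Delta_j(q)\Big\|\le\frac{K_0}k\Big(\sqrt{|J|N\log N}+N\log N\Big).\tag{4.4}$$
Since $k\ge N^3$, the right side is at most $N^{-1/2}\le\gamma$.

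Let $\mathcal E$ be the event that, for all $t$ and $j$, we have $|J_t|\ge0.9k$ and (4.4) holds for $J=[k]$, for $J=J_t$ and for every singleton. The set $J_t$ is independent of the Gaussian vectors, and its size is binomial with parameters $k$ and $0.99$. Chebyshev's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le KT/k+TN(k+2)N^{-N}\le0.01.$$
On $\mathcal E$, for all $t,j$ and all normalized $q$,
$$\|\Gamma_{t,j}(q)\|\le\sqrt2,\qquad\big|\Xi_t(q)^\top I_{J_t}\,p_{t,j}(q)\big|\le\gamma,\tag{4.5}$$
$$\big|I_{J_t}\,p_{t,j}(q)\big|^2\ge0.9-\gamma\quad\text{if }q_j=(1,0),\tag{4.6}$$
$$\max_{\nu\in[k]}\ \sum_{i=1}^N\xi_{t,i}(q)_\nu^2\le\frac{3K_0N\log N}k.\tag{4.7}$$
In particular $|Y^j_t|\le1/4$ everywhere.

The chains are $N^7$-regular on $\mathcal E$. Indeed, by multilinearity and (4.5), every partial derivative of order one or two of $a\mapsto\Gamma_{t,j}(q(a))$ has norm at most $K$. Its first and second differentials therefore have norms at most $K\sqrt N$ and $KN$. This settles the case of $Y^j_t$, and gives
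$$|\hat s^{\,j}_t|\le KN,\qquad\|D\hat s^{\,j}_t\|\le KN^{3/2},\qquad\|D^2\hat s^{\,j}_t\|\le KN^2.$$
As $|\phi'|\le1$ and $|\phi''|\le N^2$, the map $B^j_t$ and its first two differentials are bounded by $KN^6\le N^7$.

From now on, every map is evaluated at the point $\theta$ of Proposition 4.3, and we omit the argument $q(a_t)$.

#### 4.3.4. The correlations

Define the *scores* of round $t$ by
$$s_t=\Xi_t^\top I_{J_t}u_t\in\mathbb R^N.$$
Let $\mathcal V$ be the $\sigma$-field generated by the seed, all the owners and, for every $t$:

- the coordinates outside $J_t$ of all the Gaussian vectors of round $t$;
- the vectors $p_{t,A}+\xi_{t,A,j}$ with $j\in A\cap S$.

The point $\theta$ is $\mathcal V$-measurable. Put
$$D_{t,A}=p_{t,A}-\sum_{i\in A\cap S}\xi_{t,A,i}.$$
For $j\in A\cap S$, the vectors $D_{t,A}$ and $p_{t,A}+\xi_{t,A,j}$ are uncorrelated. Hence, given the owners, the vectors $I_{J_t}D_{t,A}$ are independent of $\mathcal V$. So are the vectors $I_{J_t}\xi_{t,A,i}$ with $i\notin S$. We draw two conclusions.

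The first is a Gaussian form of the fingerprinting lemma of [8]. We have
$$\langle u_t,I_{J_t}p_t\rangle-\sum_{i\in S}s_{t,i}=\sum_Aw_A\,\langle u_t,I_{J_t}D_{t,A}\rangle.$$
Given $\mathcal V$, the right side is centered, with variance at most $256(n+1)/k$. By Chebyshev's inequality and a union bound, with probability at least $0.99$,
$$\sum_{i\in S}s_{t,i}\ge\langle u_t,I_{J_t}p_t\rangle-0.1\qquad\text{for all }t.\tag{4.8}$$

The second concerns $i,j\notin S$. As $O_{t,j}\subset J_t$,
$$\mathbb E\big[(\hat s^{\,j}_{t,i})^2\mid\mathcal V\big]\le\frac{N^2}k\,|I_{O_{t,j}}u_t|^2.\tag{4.9}$$

#### 4.3.5. The tallies

Let $\mathcal G$ be the $\sigma$-field generated by the seed, all the Gaussian vectors, and the sets $O_{t,j}$ with $j\in S$. The point $\theta$, the scores and the event $\mathcal E$ are $\mathcal G$-measurable. Given $\mathcal G$, the owners of the coordinates in the sets $J_t$ are independent and uniform on $[N]\setminus S$.

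Consequently, for $j\notin S$, the vector
$$\bar B_t=\mathbb E[B^j_t\mid\mathcal G]$$
does not depend on $j$. Its coordinates are nondecreasing in $t$. Moreover $\mathbb E[\hat s^{\,j}_t\mid\mathcal G]=\frac N{N-n}s_t$. Since $\phi(s)\ge|s|$, Jensen's inequality gives
$$\bar B_{t,i}\ge\frac NT\sum_{l<t}|s_{l,i}|\qquad\text{for all }t,i.\tag{4.10}$$

*Most tallies agree.* Let $j\notin S$. On $\mathcal E$, by (4.7),
$$\sum_i\operatorname{Var}(\hat s^{\,j}_{t,i}\mid\mathcal G)\le\frac{N^2}{N-n}\sum_\nu u_{t,\nu}^2\sum_i(\xi_{t,i})_\nu^2\le\frac{1536K_0N^2\log N}k.$$
The function $\phi$ is $1$-Lipschitz, so it does not increase variances. Given $\mathcal G$, the increments of $t\mapsto B^j_t-\bar B_t$ are independent and centered. Doob's maximal inequality yields, on $\mathcal E$,
$$\mathbb P\Big(\max_t|B^j_t-\bar B_t|>\tfrac14\ \Big|\ \mathcal G\Big)\le16\cdot\frac{N^2}{T^2}\cdot T\cdot\frac{1536K_0N^2\log N}k\le10^{-4}.$$
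Apply Markov's inequality to the number of such $j$, and recall that $|S|=N/100$. On $\mathcal E$, outside an event of probability at most $0.01$,
$$\text{at least }0.98N\text{ members }j\text{ satisfy }\max_t|B^j_t-\bar B_t|\le\tfrac14.\tag{4.11}$$

*Most members keep a low count.* Let $i,j\notin S$. Conditioning on $\mathcal G$ gives $\mathbb E|I_{O_{t,j}}u_t|^2\le256/(N-n)$. With (4.9), we get $\mathbb E(\hat s^{\,j}_{t,i})^2\le512N/k$. Hence
$$\mathbb E\bar B_{T+1,i}\le N\Big(N^{-2}+\sqrt{512N/k}\Big)\le10^{-4}.$$
By Markov's inequality, used twice, with probability at least $0.99$,
$$\text{at least }0.98N\text{ members }i\text{ satisfy }\bar B_{T+1,i}\le1.\tag{4.12}$$

The event $\mathcal E$ and the statements (4.8), (4.11) and (4.12) hold together with probability at least $0.96$. We work on their intersection, and the rest of the argument is deterministic.

#### 4.3.6. Accurate rounds

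Call round $t$ *accurate* if the residuals of the blocks $a_t$ and $y_t$ are both at most $2\gamma$. We claim that in an accurate round,
$$\bar B_{t,i}\ge4\ \Rightarrow\ s_{t,i}=0,\qquad\quad|s_t|\le37\gamma,\qquad\quad\sum_{i\in S}s_{t,i}\ge\tfrac12.\tag{4.13}$$

By (4.11) and Lemma 4.2, $|a_t-\bar B_t|<1/2$. If $\bar B_{t,i}\ge4$, then $a_{t,i}\ge3$, and (4.3) gives $\xi_{t,i}=0$. This is the first claim.

All the targets $Y^j_t$ have norm at most $1/4$, so Lemma 4.2 gives $|y_t|<1/2$. Then $u_t=8y_t$, and $\psi(y_t-Y^j_t)=y_t-Y^j_t$ for every $j$. Put $\bar p_t=\frac1N\sum_jp_{t,j}$. The bound on the residual and (4.5) give
$$|u_t-\bar p_t|\le16\gamma+\Big|\frac1N\sum_j\xi_{t,j}\Big|\le16\gamma+\frac2{\sqrt N}\le18\gamma.$$
Using both parts of (4.5), we obtain the second claim:
$$|s_t|\le\|\Xi_t\|\,|u_t-\bar p_t|+|\Xi_t^\top I_{J_t}\bar p_t|\le37\gamma.$$

By (4.12), at least $0.98N$ members $j$ have $a_{t,j}\le2$. For these, $p_{t,j}=p_t$ by (4.3). With (4.5) and (4.6), this shows that
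$$|p_t|\le2,\qquad|\bar p_t-p_t|\le0.08,\qquad|I_{J_t}p_t|^2\ge0.9-\gamma.$$
Therefore
$$\langle u_t,I_{J_t}p_t\rangle\ge0.9-\gamma-2(18\gamma+0.08)\ge0.7,$$
and the third claim follows from (4.8).

#### 4.3.7. End of the proof of Proposition 4.3

Suppose that $\sum_lr_l(\theta)^2\le2T\gamma^2$. Then the set $\mathcal A$ of accurate rounds has at least $T/2$ elements. By (4.13),
$$\sum_{i\in S}\sum_{t\in\mathcal A}|s_{t,i}|\ge\frac T4.\tag{4.14}$$

Consider a member $i\in S$ whose inner sum is not zero. Let $\tau_i$ be the last accurate round in which $s_{t,i}\neq0$. The first part of (4.13) gives $\bar B_{\tau_i,i}<4$. By (4.10),
$$\sum_{t<\tau_i}|s_{t,i}|<\frac{4T}N.$$
By the Cauchy–Schwarz inequality and the second part of (4.13), the remaining terms satisfy
$$\sum_i|s_{\tau_i,i}|\le\sqrt n\,\Big(\sum_{t\in\mathcal A}|s_t|^2\Big)^{1/2}\le37\gamma\sqrt{nT}.$$
So the left side of (4.14) is at most
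$$\frac{4Tn}N+37\gamma\sqrt{nT}=(0.04+0.0037)\,T<\frac T4.$$
This contradiction proves the proposition. ∎

### 4.4. Proofs of Theorem 2.1 and Corollary 2.2

#### 4.4.1. Proof of Theorem 2.1

Let $N=100n$ and
$$T=\min\Big\{N,\ \Big\lfloor\frac{\log H}{200\log N}\Big\rfloor\Big\}.$$
If $C$ is large, the assumptions give $T\ge10^6$ and $d>T(N+k)$. Take the chains of Section 4.3, and gather the unused coordinates in one last block with target zero. The number of blocks is $m=2T+1$.

Apply Lemma 4.1 with $M=N^7$ and $\eta=1/N$. Then $\rho^{-1}\le N^{30}$, and the smoothness constant is at most $N^{200T}\le H$.

Draw $n$ independent uniform indices in $[N]$, independently of the population. Complete them to a set $S$ of exactly $n$ elements by a fixed rule. Run the estimator on the corresponding functions $f_{V^j}$, and set $\hat x=0$ if one of the observed chains is not $M$-regular.

Given the indices, the point $\vartheta(\hat x)$ depends only on the records of $S$ and on the seed of the estimator. By Proposition 4.3 and Lemma 4.1 (ii), with probability at least $9/10$, all the chains are $M$-regular and
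$$6|\nabla F(\hat x)|+\frac4N\ge\gamma\sqrt{\frac{2T}{2T+1}}.$$
Since $\gamma\ge N^{-1/2}$, this implies $|\nabla F(\hat x)|\ge\gamma/7$.

By Fubini's theorem, there is a realization of the population, with all chains $M$-regular, for which this inequality has probability at least $9/10$ over the indices and the seed. Let $P$ be uniform on its $N$ functions. Lemma 4.1 (i) gives the required properties of $P$ and $F$. Finally, the definition of $T$ gives
$$\frac\gamma7=\frac{10^{-3}}7\sqrt{\frac TN}\ge c\min\Bigg\{1,\sqrt{\frac{\log H}{n\log n}}\Bigg\}.\qquad∎$$

#### 4.4.2. Proof of Corollary 2.2

Let $c_0,C_0$ be the constants of Theorem 2.1. A lower bound for a given sample size also holds for smaller samples, since an estimator may ignore observations.

(i) For a small constant $c_1\le1$, take
$$n=\Big\lfloor\frac{c_1\log H}{\varepsilon^2\log(\varepsilon^{-1}\log H)}\Big\rfloor.$$
If $H\ge\varepsilon^{-4C_0}$ and $\varepsilon$ is small enough, then $n\ge C_0$ and $n^{C_0}\le(\varepsilon^{-2}\log H)^{C_0}\le H$. Also $\log n\le2\log(\varepsilon^{-1}\log H)$. For large $d$, Theorem 2.1 bounds the expected slope from below by
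$$0.9\,c_0\min\big\{1,\ \varepsilon/\sqrt{2c_1}\big\}.$$
This exceeds $\varepsilon$ when $c_1$, and then $\varepsilon$, are small enough.

(ii) Take $n_0=\lfloor c_2(d/\log d)^{1/4}\rfloor$. For small $c_2$ and large $d$, we have $n_0\ge C_0$ and $d\ge C_0n_0^4\log n_0$. Theorem 2.1, with $H$ large, excludes all sample sizes $n\le n_0$ when $\varepsilon<c_0/2$.

Now consider an estimator that uses $n>n_0$ observations, and put $\lambda=n_0/(4n)$. For any $P$, let $P'$ be the mixture that draws from $P$ with probability $\lambda$ and returns the zero function otherwise. Its risk is $\lambda F$.

By Markov's inequality, a sample of size $n$ from $P'$ can be simulated from $n_0$ draws from $P$, except on an event of probability at most $1/4$. This defines an estimator based on $n_0$ observations, to which we apply Theorem 2.1. For the resulting $P$, the original estimator has slope at least $\lambda c_0$ under $P'$, with probability at least $0.9-0.25>1/2$. An expected slope at most $\varepsilon$ thus requires $n\ge c_0n_0/(8\varepsilon)$. ∎

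### 4.5. Proof of Theorem 3.1

We use the change of variables of [6, 11], and the fact that stability in total variation implies generalization in expectation [5]. The point that needs care is that the gradient of a loss at the output depends on the noise $b$.

The minimizer in (3.1) is unique for almost every $b$. Indeed, the set of minimizers is the subdifferential at $b$ of the finite convex function $b\mapsto\max_{x\in\mathcal X}\{\langle b,x\rangle-\sum_if_i(x)\}$.

**Lemma 4.4.** *Fix convex $1$-Lipschitz functions $f_1,\dots,f_{n+1}$. Let $\mu$ be the law of the minimizer (3.1) computed from all of them, and let $\mu_i$ be its law when $f_i$ is left out. Then*
$$\sum_{i=1}^{n+1}\mathrm{TV}(\mu,\mu_i)\le d+\frac{2(n+1)}s.$$

*Proof.* We may assume $s\ge2$, since the bound is trivial otherwise.

Suppose first that the losses are $C^2$, and that the constraint is replaced by a strongly convex $C^2$ penalty $R$. Let $G=R+\sum_if_i$. For $\lambda\ge-1$, the gradient of $G+\lambda f_i$ is a diffeomorphism of $\mathbb R^d$. If $\varphi$ is the density of $b$, the minimizer of $G+\lambda f_i-\langle b,\cdot\rangle$ has density
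$$\varrho_\lambda=\varphi(\nabla G+\lambda\nabla f_i)\,\det(\nabla^2G+\lambda\nabla^2f_i).$$
Put
$$U=\frac{\langle\nabla G,\nabla f_i\rangle}s,\qquad A_i=(\nabla^2G)^{-1/2}\,\nabla^2f_i\,(\nabla^2G)^{-1/2}.$$
Then $A_i\succeq0$, $\sum_iA_i\preceq I$, and
$$\frac{\varrho_\lambda}{\varrho_0}=\exp\Big(-\frac{\lambda U}s-\frac{\lambda^2|\nabla f_i|^2}{2s^2}\Big)\det(I+\lambda A_i).$$

For $\lambda\ge0$, the determinant is at least $1$, and the ratio has mean $1$ under $\mu$. Hence $\mathbb E_\mu e^{-vU}\le e^{v^2/2}$ for all $v\ge0$. It follows that $\mu(U<-v)\le e^{-v^2/2}$, so the negative part of $U$ satisfies $\mathbb E_\mu U_-\le\sqrt{\pi/2}$.

For $\lambda=-1$, the ratio is at least $1-U_-/s-1/(2s^2)-\operatorname{tr}A_i$. Therefore
$$\mathrm{TV}(\mu,\mu_i)=\mathbb E_\mu\Big(1-\frac{\varrho_{-1}}{\varrho_0}\Big)_+\le\frac2s+\mathbb E_\mu\operatorname{tr}A_i.$$
Summing over $i$ proves the lemma in this case.

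For the general case, let $\kappa_\delta$ be a smooth probability density supported in the ball of radius $\delta$. Use the losses $f_i*\kappa_\delta$ and the penalty
$$R_\delta=\delta|\cdot|^2+\delta^{-1}\operatorname{dist}(\cdot,\mathcal X)^2*\kappa_\delta.$$
These losses are convex, $1$-Lipschitz, and uniformly within $\delta$ of the $f_i$. The penalty tends to zero uniformly on $\mathcal X$, and is at least $\delta^{-1}(\operatorname{dist}(\cdot,\mathcal X)-\delta)_+^2$.

So for each $b$, as $\delta\to0$, the penalized minimizers stay bounded and accumulate only at constrained minimizers. By uniqueness they converge for almost every $b$. Total variation is lower semicontinuous under weak convergence, and the bound passes to the limit. ∎

We now prove the theorem. By the sum rule for subdifferentials, $|\partial F|(x)\le v$ if and only if $x$ minimizes $F+v|\cdot-x|$ on $\mathcal X$. With the convention $0/0=0$, this means that
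$$|\partial F|(x)=\sup_{y\in\mathcal X}\frac{F(x)-F(y)}{|x-y|}.$$
Fix $\delta>0$. Using a countable dense subset of $\mathcal X$, choose a Borel map $x\mapsto y(x)$ that attains this supremum up to $\delta$. Put
$$\ell(x,f)=\frac{f(x)-f(y(x))}{|x-y(x)|}\in[-1,1].$$

Draw $n+1$ independent losses from $P$. Since $\mu_i$ does not depend on $f_i$,
$$\mathbb E\,|\partial F|(\hat x)-\delta\le\frac1{n+1}\sum_i\mathbb E\int\ell(x,f_i)\,\mu_i(dx).$$
Replacing $\mu_i$ by $\mu$ changes the integral by at most $2\,\mathrm{TV}(\mu,\mu_i)$. At the minimizer $x$ computed from all $n+1$ losses, optimality gives $\sum_i\ell(x,f_i)\le|b|$. Since $\mathbb E|b|\le s\sqrt d$, Lemma 4.4 yields
$$\mathbb E\,|\partial F|(\hat x)-\delta\le\frac{s\sqrt d+2d}{n+1}+\frac4s.$$
Let $\delta\to0$ and substitute the value of $s$. ∎

## Appendix A. A uniform bound for multilinear Gaussian processes

The following lemma uses the standard net argument for random tensors (see [20]).

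**Lemma A.1.** *There is a numerical constant $K_0\ge1$ with the following property. Let $N\ge2$. Let $G_1,\dots,G_r$ be independent centered Gaussian processes that are multilinear in $x=(q_1,\dots,q_N,z)\in(\mathbb R^2)^N\times\mathbb R^{N+1}$. Let $\Sigma$ be the set of $x$ whose $N+1$ components are unit vectors, and assume that $\mathbb EG_\nu(x)^2\le1$ on $\Sigma$. Then, with probability at least $1-N^{-N}$,*
$$\sup_{x\in\Sigma}\Big|\sum_{\nu=1}^r\big(G_\nu(x)^2-\mathbb EG_\nu(x)^2\big)\Big|\le K_0\Big(\sqrt{rN\log N}+N\log N\Big).$$

*Proof.* The form
$$Z(x,x')=\sum_\nu\big(G_\nu(x)G_\nu(x')-\mathbb E[G_\nu(x)G_\nu(x')]\big)$$
is multilinear in $2N+2$ vectors, of total dimension $6N+2$. Take a $1/(4N+4)$-net of each unit sphere. By the usual volume bound, their product can be chosen with at most $(8N+9)^{6N+2}$ points.

Replace the arguments by their nearest net points, one at a time. This changes $Z$ by at most $\frac12\sup_{\Sigma^2}|Z|$ in total. So $\sup_{\Sigma^2}|Z|$ is at most twice the maximum of $|Z|$ over the net.

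At a fixed point of $\Sigma^2$, the summands are independent and centered, and their sub-exponential norms are bounded by a numerical constant. Bernstein's inequality [21, Lemma 2.7.7 and Theorem 2.8.1] gives
$$\mathbb P\big(|Z(x,x')|>K(\sqrt{rv}+v)\big)\le2e^{-v}\qquad\text{for all }v>0.$$
Take for $v$ a large multiple of $N\log N$, and apply a union bound over the net. ∎
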